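# Linear-Convex Control and Linear Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constant linear feedback is compared with optimal control in the infinite horizon Linear-Convex Regulator. The system is stabilizable and has $n$ states. The running cost is even, convex, lower semicontinuous, zero at the origin and finite near it, and so may encode symmetric state and control constraints. For every $\kappa>2n(4+\ln n)$, the infimal cost of stabilizing linear feedback from a state $\xi$ is shown to be at most the optimal cost from $\kappa\xi$. Single-input examples show that a factor of order $n/\ln n$ is necessary. For $\kappa>4n^2$, one gain and one invariant ellipsoid serve a whole bounded level set of the value function, shrunk by the factor $\kappa$. The gains come from a topological degree argument applied to open-loop controls.

## 1 Introduction

The Linear Quadratic Regulator ($\mathcal{LQR}$) is solved by a constant gain; see Ref. [2]. Rockafellar and Goebel, in Ref. [15], study the Linear-Convex Regulator ($\mathcal{LCR}$), in which convex costs take the place of quadratic ones and can model constraints or saturation. Its optimal feedback is in general nonlinear. It is expressed through a value function $W$, which has to be found from a Hamilton-Jacobi equation or from a dual problem.

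This leaves open how much the nonlinear feedback gains over the best linear one. A ratio of costs is not a useful measure, since a linear feedback may violate a constraint that the optimal one respects. We ask instead by how much the initial state must be shrunk for linear feedback to match the optimal cost. One might expect the answer to depend on the growth of the cost, on the stiffness of the system, or on its distance from uncontrollability.

For even costs that are finite near the origin, it can be bounded by the state dimension $n$ alone. Let $W_{\rm lin}(\xi)$ be the infimum of the cost from $\xi$ over all stabilizing constant gains. Theorem 4.2 states that, for any stabilizable system,

$$W(\xi)\le W_{\rm lin}(\xi)\le W(\kappa\xi)\qquad\text{for all }\xi, \tag{1}$$

whenever $\kappa>2n(4+\ln n)$. Theorem 4.3 shows that (1) can fail when $1\le\kappa<(n-1)/(4\ln(40n))$. Up to logarithmic factors, the worst-case price of linearity is therefore $n$.

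In (1) the gain may depend on $\xi$. With $\kappa>4n^2$, Theorem 4.5 gives one gain for a whole bounded level set of $W$. Behind it is Theorem 4.4, in which one gain matches a finite family of square-integrable open-loop processes for all even convex costs at once. Section 5 draws consequences for the primal and dual problems of Ref. [15], when their costs are even.

Superposition easily produces controls that depend linearly on the initial state. The difficulty is to realize them by a constant gain. We find a stable matrix $M$ such that the orthogonal projections of the given arcs, onto a space spanned by solutions of $\dot y=My$, are those very solutions. We then estimate this projection in $L^1$ and in $L^\infty$. The argument proves existence, and we make no claim about the complexity of computing the gain.

## 2 The regulator and its linear feedbacks

Gains for constrained systems are often designed together with an invariant ellipsoid, through linear matrix inequalities; see Refs. [6, 11, 13]. An example of Feron, reproduced as Example 2 in Ref. [1], shows that the ellipsoid can lose a factor arbitrarily close to $2n-1$ even when there is no control. For $\ell^1$ performance, the best linear state feedback may have to be dynamic; see Ref. [7]. Nonquadratic convex costs whose value functions are exactly quadratic are constructed in Ref. [10].

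The closest precedents we know for bounds in terms of dimension are the comparison of peak and RMS gains by Boyd and Doyle, Ref. [5], which we use below, and the analysis of affine policies in two-stage optimization by Bertsimas and Goyal, Ref. [4]. We know of no earlier bound like (1) for general convex running costs.

### 2.1 The Linear-Convex Regulator with an even cost

Consider the system

$$\dot x(t)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m. \tag{2}$$

A *process* from $\xi$ is a pair $z=(x,u)$ on $[0,\infty)$ such that $u$ is locally integrable, (2) holds, $x(0)=\xi$, and $x(t)\to0$ as $t\to\infty$. Let

$$\mathcal E=\{\ell:\mathbb R^{n+m}\to[0,\infty]\mid \ell\text{ is convex, lower semicontinuous, even, and }\ell(0)=0\}.$$

For $\ell\in\mathcal E$, the cost of a process and the *optimal value function* are

$$J(z)=\int_0^\infty\ell(z(t))\,dt,\qquad W(\xi)=\inf\{J(z)\mid z\text{ is a process from }\xi\}.$$

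A matrix is *Hurwitz* if its eigenvalues have negative real parts. A gain $F\in\mathbb R^{m\times n}$ is *stabilizing* if $A+BF$ is Hurwitz. For such $F$, we write $J_F(\xi)$ for the cost of the process from $\xi$ with $u=Fx$, and set

$$W_{\rm lin}(\xi)=\inf\{J_F(\xi)\mid F\text{ is stabilizing}\}.$$

**Standing Assumptions.** *The pair $(A,B)$ is stabilizable. The running cost $\ell$ belongs to $\mathcal E$ and is finite on a neighborhood of $0$.*

Fix a stabilizing gain $F_0$. Near $0$, convexity bounds $\ell(z)$ by a multiple of $|z|$, and thus

$$J_{F_0}(\xi)\to0\quad\text{as }\xi\to0. \tag{3}$$

The function $W$ is even and convex. By (3), its level set $\{W\le\alpha\}$ is a neighborhood of $0$ for each $\alpha>0$.

Below, $|\cdot|$ is the Euclidean norm, while $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ are the operator and Frobenius norms. The superscripts $T$ and $H$ denote the transpose and the conjugate transpose.

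### 2.2 Averaging of processes

Evenness makes Jensen's inequality available for signed weights. If $\ell\in\mathcal E$, $\mu$ is a measure, $k$ is a scalar function with $\int|k|\,d\mu\le1$, and $kz$ is integrable, then

$$\ell\Big(\int kz\,d\mu\Big)\le\int|k|\,\ell(z)\,d\mu, \tag{4}$$

with $0\cdot\infty=0$. Indeed, if $z\mapsto\zeta\cdot z-\beta$ is an affine minorant of $\ell$, then $\beta\ge0$ and $|\zeta\cdot z|\le\ell(z)+\beta$. Hence $\zeta\cdot\int kz\,d\mu-\beta$ is at most the right side of (4), and $\ell$ is the supremum of such minorants.

**Lemma 2.1 (square-integrable processes)** *If $W(\xi)<\alpha<\infty$ and $0<\theta<1$, then there is a square-integrable process from $\theta\xi$ with cost less than $\alpha$.*

**Proof.** Take a process from $\xi$ with cost less than $\alpha$. By (3), we can switch to the feedback $F_0$ at a late time and keep the cost below $\alpha$. Call the result $z$, and let $z_h(t)=h^{-1}\int_t^{t+h}z(s)\,ds$. This is a continuous, exponentially decaying process. By (4) and Tonelli's theorem, $J(z_h)\le J(z)$. Its initial state $\xi_h$ tends to $\xi$ as $h\downarrow0$.

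Let $z'$ be the process generated by $F_0$ from $\theta(\xi-\xi_h)/(1-\theta)$. For small $h$ we have $J(z')<\alpha$, and then $\theta z_h+(1-\theta)z'$ is as required. $\square$

## 3 From open-loop processes to a constant gain

The orthogonality condition (7) below is related to interpolation at the mirror images of the poles, which appears in the work of Meier and Luenberger on model reduction, Ref. [14]. Index arguments were used in rational approximation by Baratchart and Olivi, Ref. [3]. Here the approximation must also keep the initial states and satisfy (2) exactly.

### 3.1 A self-consistent projection

Throughout this section, $z_i=(x_i,u_i)$, $i=1,\dots,N$, are square-integrable processes whose initial states $\xi_i$ span $\mathbb R^n$. By (2), each $\dot x_i$ is square-integrable too. A *weight vector* $w\in\mathbb R^N$ has positive entries with sum $1$.

Let $\mathcal H$ be the open set of Hurwitz $n\times n$ matrices. Given $M\in\mathcal H$ and a weight vector $w$, put

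$$y_i(t)=e^{Mt}\xi_i,\qquad S=\sum_iw_i\xi_i\xi_i^T,\qquad \Sigma=\sum_iw_i\int_0^\infty y_iy_i^T\,dt.$$

Both $S$ and $\Sigma$ are positive definite, and

$$M\Sigma+\Sigma M^T=-S. \tag{5}$$

**Theorem 3.1 (self-consistent projection)** *Let $M\mapsto w(M)$ be a continuous choice of weight vectors on $\mathcal H$, with all entries bounded below by some $\delta>0$. Then there is a stabilizing gain $F$ such that, for $M=A+BF$ and $w=w(M)$,*

$$(\eta,F\eta)=\sum_iw_i\int_0^\infty\big(y_i(s)\cdot\Sigma^{-1}\eta\big)\,z_i(s)\,ds\qquad\text{for all }\eta\in\mathbb R^n. \tag{6}$$

**Proof.** We look for $M\in\mathcal H$ such that, with $w=w(M)$,

$$\sum_iw_i\int_0^\infty(x_i-y_i)\,y_i^T\,dt=0. \tag{7}$$

If (7) holds, integration by parts and (5) give

$$\sum_iw_i\int_0^\infty\dot x_i\,y_i^T\,dt=-S-\Sigma M^T=M\Sigma. \tag{8}$$

Define $F=\big(\sum_iw_i\int_0^\infty u_iy_i^T\,dt\big)\Sigma^{-1}$. By (2) and (7), the left side of (8) equals $(A+BF)\Sigma$. Thus $A+BF=M$, and (6) follows from (7) and the definition of $F$.

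To solve (7), consider for $\tau\in[0,1]$ the arcs and weights

$$x_i^\tau(t)=(1-\tau)x_i(t)+\tau e^{-t}\xi_i,\qquad w_i^\tau(M)=(1-\tau)w_i(M)+\tau/N.$$

Let $G_\tau(M)$ be the left side of (7) for these data. It is continuous on $[0,1]\times\mathcal H$. We claim that the zeros of all the maps $G_\tau$ lie in one compact subset of $\mathcal H$.

There are constants $a,\sigma>0$, independent of $\tau$ and $M$, such that the squared $L^2$ norms of $x_i^\tau$ and $\dot x_i^\tau$ are at most $a$, and $S\succeq\sigma I$. Suppose $G_\tau(M)=0$. The derivation of (8) did not use (2), so (8) holds for the deformed data. Take the trace of (7), and the trace of (8) multiplied on the right by $M^T$. The Cauchy-Schwarz inequality gives

$$\operatorname{tr}\Sigma\le(a\operatorname{tr}\Sigma)^{1/2},\qquad \operatorname{tr}(M\Sigma M^T)\le\big(a\operatorname{tr}(M\Sigma M^T)\big)^{1/2},$$

so both traces are at most $a$. For a real unit vector $v$, (5) yields

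$$\sigma\le-2v^TM\Sigma v\le2(v^TM\Sigma M^Tv)^{1/2}(v^T\Sigma v)^{1/2}.$$

Hence $\Sigma\succeq\frac{\sigma^2}{4a}I$, and so $\|M\|_{\rm F}\le2a/\sigma$. If $M^Tv=\lambda v$ for a complex unit vector $v$, then (5) gives $2(\operatorname{Re}\lambda)\,v^H\Sigma v=-v^HSv$, and so $\operatorname{Re}\lambda\le-\sigma/(2a)$. These two bounds prove the claim.

Choose a bounded open set $\Omega$ that contains all the zeros and whose closure lies in $\mathcal H$. The Brouwer degree $\deg(G_\tau,\Omega,0)$ is independent of $\tau$. For $\tau=1$ the matrix $S$ is constant, and by (5),

$$G_1(M)=S(I-M^T)^{-1}-\Sigma=-(I+M)\,\Sigma\,(I-M^T)^{-1}.$$

The only zero is $M=-I$. There $\Sigma=S/2$, and the derivative of $G_1$ is the invertible map $D\mapsto-DS/4$. The degree is thus $\pm1$, and $G_0$ has a zero. $\square$

### 3.2 Comparison of costs

Let $F$, $M$ and $w$ be as in Theorem 3.1. For $\xi\in\mathbb R^n$ define the kernels

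$$k_i(s,t)=e^{Ms}\xi_i\cdot\Sigma^{-1}e^{Mt}\xi,\qquad s,t\ge0.$$

**Lemma 3.2 (comparison of costs)** *Suppose that numbers $\beta_i>0$ satisfy $\sum_iw_i\beta_i\le1$ and*

$$\sup_t\int_0^\infty|k_i(s,t)|\,ds\le\beta_i,\qquad \sup_s\int_0^\infty|k_i(s,t)|\,dt\le\beta_i. \tag{9}$$

*Then $J_F(\xi)\le\sum_iw_i\beta_iJ(z_i)$ for every running cost $\ell\in\mathcal E$.*

**Proof.** Apply (6) with $\eta=e^{Mt}\xi$. The first bound in (9) allows the use of (4), which gives

$$\ell(e^{Mt}\xi,Fe^{Mt}\xi)\le\sum_iw_i\int_0^\infty|k_i(s,t)|\,\ell(z_i(s))\,ds.$$

Now integrate in $t$ and use the second bound. $\square$

The change of coordinates $x\mapsto\Sigma^{-1/2}x$ leaves the kernels unchanged, so in estimating them we may assume that $\Sigma=I$. Let $b$ then be the $n\times N$ matrix with columns $\sqrt{w_i}\,\xi_i$. Equation (5) becomes

$$M+M^T=-bb^T. \tag{10}$$

Differentiating $e^{M^Tt}e^{Mt}$ and $e^{Mt}e^{M^Tt}$ shows that

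$$\int_0^\infty e^{M^Tt}bb^Te^{Mt}\,dt=I=\int_0^\infty e^{Mt}bb^Te^{M^Tt}\,dt. \tag{11}$$

## 4 The price of linearity

We will use the following continuous-time form of the inequality of Boyd and Doyle. If $f(t)=v\cdot e^{Mt}v'$ with $M\in\mathcal H$ and $v,v'\in\mathbb R^n$, then

$$\int_0^\infty|f(t)|\,dt\le2n\,\sup_{\omega\in\mathbb R}\Big|\int_0^\infty f(t)e^{-\mathrm i\omega t}\,dt\Big|. \tag{12}$$

Indeed, the left side is at most twice the sum of the Hankel singular values of $f$; see Ref. [8]. At most $n$ of these are nonzero, and none exceeds the supremum on the right.

### 4.1 One initial state

**Lemma 4.1 (kernel estimate)** *Let $M\in\mathcal H$ and $b$ satisfy (10). Each entry of $K(s,t)=b^Te^{M^Ts}e^{Mt}b$, as a function of either variable with the other fixed, has norm at most $\kappa_n:=2n(4+\ln n)$ in $L^1(0,\infty)$.*

**Proof.** We have $K(s,t)^T=K(t,s)$. By (12), it is thus enough to fix $s$ and bound the Fourier transform of $K(s,\cdot)$ by $4+\ln n$ in the operator norm.

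Put $R=(\mathrm i\omega I-M)^{-1}$ and $\Theta(\omega)=I-b^TRb$. From (10) we get $R^Hbb^TR=R+R^H$. It follows that $\Theta(\omega)$ is unitary and that $Rb=-R^Hb\,\Theta(\omega)$. The Fourier transform in question is

$$b^Te^{M^Ts}Rb=-(b^TRe^{Ms}b)^H\,\Theta(\omega).$$

It therefore has the same norm as

$$\Gamma=e^{-\mathrm i\omega s}\,b^TRe^{Ms}b=\int_s^\infty b^Te^{Mt}b\,e^{-\mathrm i\omega t}\,dt.$$

If $s=0$, then $\Gamma=I-\Theta(\omega)$ and $\|\Gamma\|\le2$. If $s>0$, Parseval's formula gives

$$\int_0^sb^Te^{Mt}b\,e^{-\mathrm i\omega t}\,dt=\int_{\mathbb R}\big(I-\Theta(\omega+y)\big)\frac{\sin sy}{\pi y}\,dy.$$

Since the improper integral of $(\sin sy)/(\pi y)$ is $1$,

$$\Gamma=-\Theta(\omega)+\int_{\mathbb R}\Theta(\omega+y)\frac{\sin sy}{\pi y}\,dy. \tag{13}$$

Next, $\Theta'=\mathrm i\,b^TR^2b$. By Plancherel's theorem and (11),

$$\int_{\mathbb R}\|\Theta'\|\,d\omega\le\Big(\int_{\mathbb R}\|b^TR\|_{\rm F}^2\,d\omega\Big)^{1/2}\Big(\int_{\mathbb R}\|Rb\|_{\rm F}^2\,d\omega\Big)^{1/2}=2\pi n.$$

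Let $a=2+2\pi n$. The part of the integral in (13) over $|y|\le a/s$ has norm at most $\frac2\pi(1+\ln a)$. For $y\ge a/s$ we have

$$\Big|\int_y^\infty\frac{\sin sv}{\pi v}\,dv\Big|\le\frac2{\pi a}.$$

Integration by parts then bounds the two remaining parts together by $\frac2{\pi a}(2+2\pi n)=\frac2\pi$. Consequently $\|\Gamma\|\le1+\frac2\pi(2+\ln a)\le4+\ln n$. $\square$

**Theorem 4.2 (linear feedback – upper bound)** *Under the Standing Assumptions, for every $\kappa>2n(4+\ln n)$ and every $\xi\in\mathbb R^n$,*

$$W(\xi)\le W_{\rm lin}(\xi)\le W(\kappa\xi).$$

**Proof.** The first inequality is immediate. For the second, suppose $W(\kappa\xi)<\alpha<\infty$, and choose $\theta\in(0,1)$ with $\theta\kappa>\kappa_n$. Lemma 2.1 gives a square-integrable process $z_1$ from $\xi_1=\theta\kappa\xi$ with $J(z_1)<\alpha$. Let $z_2,\dots,z_{n+1}$ be generated by $F_0$ from a basis of $\mathbb R^n$, so small that their costs are less than $\alpha$.

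Choose a weight vector with $w_1$ so close to $1$ that

$$\kappa_n\sum_i\sqrt{w_i/w_1}\le\theta\kappa,$$

and apply Theorem 3.1 with this constant choice of weights. In coordinates where $\Sigma=I$,

$$k_i(s,t)=\frac{K_{i1}(s,t)}{\theta\kappa\sqrt{w_iw_1}}.$$

By Lemma 4.1, the bounds (9) hold with $\beta_i=\kappa_n/(\theta\kappa\sqrt{w_iw_1})$, and $\sum_iw_i\beta_i\le1$. Lemma 3.2 yields $J_F(\xi)\le\alpha$. $\square$

### 4.2 A lower bound

A closed-loop matrix has only $n$ eigenvalues. The next result uses a process that involves $n+1$ widely separated time scales, none of which can be omitted cheaply.

**Theorem 4.3 (linear feedback – lower bound)** *Let $\kappa\ge1$ and $L>0$ satisfy*

$$8L\kappa+16<e^{(n-1)/(4\kappa)}. \tag{14}$$

*Then there exist a controllable single-input system with $n$ states, a polyhedral cost $\ell(x,u)=q(x)+r(u)$ with state and control constraints that satisfies the Standing Assumptions, and a state $\xi$, such that $W(\xi)\le2$ and $W_{\rm lin}(\xi/\kappa)\ge L$. In particular, (1) can fail whenever $1\le\kappa<(n-1)/(4\ln(40n))$.*

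**Proof.** Index the coordinates of $\mathbb R^{n+1}$ by $0,\dots,n$. Put $\gamma=1+1/(3\kappa)$ and $g_j=(-\gamma)^j$, and consider the norm

$$V(c)=\sum_{j=0}^{n-1}|c_j-c_{j+1}|+|c_n|.$$

Note that $V(c)\ge|c_0|$. Choose $h$ with $h\cdot g=1$ and $|h\cdot c|\le V(c)/V(g)$ for all $c$. Let $\Pi=I-gh^T$, the projection onto $h^\perp$ along $g$.

For $\rho\ge2$ set $\lambda_j=\rho^{2j}$ and $\Lambda=\operatorname{diag}(\lambda_0,\dots,\lambda_n)$. On the $n$-dimensional space $h^\perp$ consider the system

$$\dot x=-\Pi\Lambda(x+gu).$$

It is controllable. Otherwise the Hautus test would give a left eigenvector of $\Lambda$ orthogonal to $g$, whereas the $\lambda_j$ are distinct and no $g_j$ vanishes. Let $r$ be the indicator function of $|u|\le1/V(g)$, and let

$$q(x)=\lambda_{n-1}|x_{n-1}+x_n/\gamma|\ \text{ if }V(x)\le2,\qquad q(x)=\infty\ \text{ otherwise}.$$

With a process associate $c=x+gu$. Since $g_{n-1}+g_n/\gamma=0$, we have $x_{n-1}+x_n/\gamma=c_{n-1}+c_n/\gamma$.

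Let $\xi=\Pi(1,\dots,1)$. The functions $c_j(t)=e^{-\lambda_jt}$ define a process from $\xi$ through $x=\Pi c$ and $u=h\cdot c$. Along it $V(c)=c_0\le1$, so $|u|\le1/V(g)$ and $V(x)\le2$. Its cost is $1+1/(\gamma\rho^2)$, and hence $W(\xi)\le2$.

Suppose that, for each $\rho$ in a sequence tending to $\infty$, some stabilizing $F$ has $J_F(\xi/\kappa)\le L$. We show that this contradicts (14). The process generated by $F$ from $\xi$ has $V(c(t))\le3\kappa$. The Laplace transform $\hat c$ therefore satisfies, for $s>0$,

$$V(s\hat c(s))\le3\kappa,\qquad \lambda_{n-1}|\hat c_{n-1}(s)+\hat c_n(s)/\gamma|\le L\kappa. \tag{15}$$

The transformed dynamics state that $(sI+\Lambda)\hat c(s)-(1,\dots,1)$ lies in the kernel of $\Pi$. Thus, as rational functions,

$$(s+\lambda_j)\hat c_j(s)=1+g_jv(s),\qquad j=0,\dots,n, \tag{16}$$

for a scalar function $v$. Here $v=p/\chi$, where $\chi$ is the closed-loop characteristic polynomial and $\deg p\le n$.

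We first bound $v$ on $(0,\infty)$, uniformly in $\rho$. For $s\ge\lambda_0$, (16) with $j=0$ and the first bound in (15) give $|1+v(s)|\le6\kappa$. For $0<s\le\lambda_{n-1}$, the second bound in (15) reads

$$|(a_1-a_2)g_{n-1}v(s)+a_1+a_2/\gamma|\le L\kappa,$$

where $a_1=\lambda_{n-1}/(s+\lambda_{n-1})\in[\frac12,1]$ and $a_2=\lambda_{n-1}/(s+\lambda_n)\in(0,\frac14]$. Hence

$$\gamma^{n-1}|v(s)|\le4L\kappa+8\qquad\text{for }0<s\le\lambda_{n-1}. \tag{17}$$

The $n+1$ intervals $(\lambda_j/\rho,\lambda_j\rho)$ are disjoint. One of them, say the one with $j=i$, contains the modulus of no root of $\chi$. Then $\hat c_i$ is finite at $-\lambda_i$, and (16) gives

$$v(-\lambda_i)=-1/g_i.$$

Pass to a subsequence along which $i$ is constant, and so is the number $d$ of roots with modulus at most $\lambda_i/\rho$. Write $v(\lambda_is)=p_\rho(s)/\chi_\rho(s)$, where $\chi_\rho(s)$ is a constant multiple of $\chi(\lambda_is)$ chosen so that $\chi_\rho(s)\to s^d$ coefficientwise. The polynomials $p_\rho$ have degree at most $n$ and are uniformly bounded on $[1,2]$. A further subsequence thus converges to a polynomial $p_\infty$. The function $p_\infty(s)/s^d$ is bounded on $(0,\infty)$, so it is constant. Comparing its values at $s=1$ and $s=-1$ shows that

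$$v(\lambda_i)\to-1/g_i.$$

Now (17) gives $\gamma^{n-1-i}\le4L\kappa+8$ if $i<n$, and this inequality is trivial if $i=n$. Also, (16) shows that $\lambda_i\hat c_j(\lambda_i)\to1-g_j/g_i$ for $j\le i$. The first bound in (15) then yields

$$3\kappa\ge\gamma^{-i}\sum_{j<i}(\gamma^j+\gamma^{j+1})=(6\kappa+1)(1-\gamma^{-i}),$$

so $\gamma^i\le2$. Altogether $\gamma^{n-1}\le8L\kappa+16$. Since $\ln\gamma\ge1/(3\kappa+1)\ge1/(4\kappa)$, this contradicts (14). Every sufficiently large $\rho$ therefore gives the required example.

For the last assertion take $L=3$, and note that $24\kappa+16\le40n$ in the stated range of $\kappa$. $\square$

For fixed $\kappa$, Theorem 4.3 allows $L$ to grow exponentially with $n$. Without evenness, no value of $\kappa$ works, already for $n=2$. Take

$$A=\begin{pmatrix}-1&1\\-1&-1\end{pmatrix},\qquad B=0,$$

and let $\ell$ be the indicator function of the convex set $\{u\ge|x_1|-1\}$. Then $W\equiv0$. Since $e^{\pi A}=-e^{-\pi}I$, a control $u=Fx$ can satisfy the constraint at both $t=0$ and $t=\pi$ only if $2|x_1(0)|\le1+e^\pi$. Outside of this strip, $W_{\rm lin}=\infty$.

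### 4.3 A whole level set

To treat many initial states with one gain, we let the weights depend on $M$. They are chosen by a determinant criterion, as in the optimal designs of Kiefer and Wolfowitz, Ref. [12]. The doubling of time in (18) below is the standard device behind (12).

An ellipsoid $E=\{x\mid x\cdot Px\le1\}$, with $P\succ0$, is called *contractive* for $F$ if $(A+BF)^TP+P(A+BF)\prec0$. Such an ellipsoid is invariant for the closed loop.

**Theorem 4.4 (one gain for all even costs)** *Let $z_1,\dots,z_N$ be square-integrable processes whose initial states $\xi_i$ span $\mathbb R^n$, and let $\kappa>4n^2$. Then there exist a stabilizing gain $F$, an ellipsoid $E$ contractive for $F$, and a weight vector $w$, such that $\xi_i\in\kappa E$ for all $i$ and*

$$J_F(\xi)\le\sum_iw_iJ(z_i)\qquad\text{for all }\xi\in E\text{ and all }\ell\in\mathcal E.$$

**Proof.** Choose $\varepsilon>0$ so that $\nu=n+N\varepsilon$ satisfies $4n\nu\le\kappa$. For $M\in\mathcal H$ put $\Sigma_i=\int_0^\infty y_iy_i^T\,dt$. Let $w(M)$ maximize, over all weight vectors,

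$$\ln\det\Big(\sum_iw_i\Sigma_i\Big)+\varepsilon\sum_i\ln w_i.$$

This function is strictly concave and tends to $-\infty$ at the boundary of the simplex, so the maximizer exists and is unique. At the maximizer, $\operatorname{tr}(\Sigma^{-1}\Sigma_i)+\varepsilon/w_i$ does not depend on $i$. Multiplying by $w_i$ and summing shows that the common value is $\nu$. Therefore

$$w_i(M)\ge\varepsilon/\nu,\qquad \operatorname{tr}(\Sigma^{-1}\Sigma_i)\le\nu.$$

As the unique maximizer of a jointly continuous function over a fixed compact set of weights, $w(M)$ is continuous.

Apply Theorem 3.1, and pass to coordinates where $\Sigma=I$. The quadratic form

$$Q(\xi)=\int_0^\infty|e^{Mt}\xi|^2\,dt$$

is positive definite, has derivative $-|x|^2$ along the closed loop, and satisfies $Q(\xi_i)\le\nu$. Put $\varphi_\xi(t)=|b^Te^{Mt}\xi|$. By the Cauchy-Schwarz inequality and (11),

$$\int_0^\infty\varphi_\xi(t)\,dt=2\int_0^\infty\varphi_\xi(2t)\,dt\le2\int_0^\infty\|b^Te^{Mt}\|_{\rm F}\,|e^{Mt}\xi|\,dt\le2\sqrt{nQ(\xi)}. \tag{18}$$

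Inserting the first identity of (11) between the two factors of $k_i$ gives

$$|k_i(s,t)|\le\int_0^\infty\varphi_{\xi_i}(s+\tau)\,\varphi_\xi(t+\tau)\,d\tau.$$

Each integral in (9) is thus at most the product of the $L^1$ norms of $\varphi_{\xi_i}$ and $\varphi_\xi$. By (18), this product is at most $4n\sqrt{\nu Q(\xi)}$.

Let $E=\{\xi\mid16n^2\nu\,Q(\xi)\le1\}$, a contractive ellipsoid. For $\xi\in E$, Lemma 3.2 applies with all $\beta_i=1$. Finally, $16n^2\nu\,Q(\xi_i)\le(4n\nu)^2\le\kappa^2$, so $\xi_i\in\kappa E$. $\square$

**Theorem 4.5 (value function – level sets)** *Under the Standing Assumptions, let $0<\alpha<\infty$, let $X$ be a bounded subset of $\{W\le\alpha\}$, and let $\kappa>4n^2$. Then there exist a stabilizing gain $F$ and an ellipsoid $E$, contractive for $F$, such that*

$$\kappa^{-1}X\subset E\subset\{J_F\le\alpha\}\subset\{W\le\alpha\}.$$

**Proof.** After enlarging $X$ within the level set, we may assume that it is a bounded convex neighborhood of $0$. Choose $\theta\in(0,1)$ with $\theta^3\kappa>4n^2$. The compact set $\theta\operatorname{cl}X$ lies in $\operatorname{int}X$, and hence in the convex hull of finitely many points $\eta_i\in X$. These points span $\mathbb R^n$.

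Since $W(\theta\eta_i)\le\theta\alpha<\alpha$, Lemma 2.1 gives square-integrable processes from $\xi_i=\theta^2\eta_i$ with costs less than $\alpha$. Apply Theorem 4.4 with $\theta^3\kappa$ in place of $\kappa$. Then $J_F\le\alpha$ on $E$, and

$$\theta^3X\subset\operatorname{conv}\{\xi_i\}\subset\theta^3\kappa E.\qquad\square$$

Because of Feron's example, the bound $4n^2$ cannot be lowered below $2n-1$. We do not know the correct order between these two. If $\ell$ is positively homogeneous of degree $p$ and $\{W\le1\}$ is bounded, Theorem 4.5 gives one gain with $J_F\le\kappa^pW$ on all of $\mathbb R^n$.

The pair $F,E$ always solves an $\mathcal{LQR}$ problem, if cross terms are allowed. Write $E=\{x\mid x\cdot Px\le1\}$ and consider the quadratic running cost

$$\rho\,|u-Fx|^2-2x\cdot P(Ax+Bu).$$

By contractivity, it is positive definite for large $\rho$. Its integral along a process from $\xi$ is $\xi\cdot P\xi+\rho\int_0^\infty|u-Fx|^2\,dt$. So the optimal gain is $F$, and $E$ is a level set of the value function.

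## 5 Duality and piecewise linear feedback

We now specialize to the infinite horizon problem of Section 4 in Ref. [15], whose duality theory is due to Goebel, Ref. [9]. An asterisk denotes the convex conjugate.

**Addition to the Standing Assumptions.** *The cost is $\ell(x,u)=q(Cx)+r(u)$, where $q$ and $r$ are even, convex and lower semicontinuous, $q$ is finite, and $r(u)/|u|\to\infty$ as $|u|\to\infty$. Each of $q,q^*,r,r^*$ vanishes at $0$ and is positive elsewhere. The pair $(A,B)$ is controllable and $(A,C)$ is observable.*

The dual regulator has dynamics $\dot p=-A^Tp+C^Tv$ and running cost $r^*(B^Tp)+q^*(v)$. Let $\widetilde W$ be its value function. We use the following facts from Section 4 of Ref. [15]. Optimal arcs of both problems, posed with a free right end, exist when the values are finite and tend to $0$. The requirement of convergence in our definition of a process thus changes neither value function. Both $W$ and $\widetilde W$ are lower semicontinuous and positive away from $0$, and

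$$W(\xi)=\sup_\pi\{-\xi\cdot\pi-\widetilde W(\pi)\}. \tag{19}$$

The dual problem also meets the Standing Assumptions. It is controllable, $r^*$ is finite, and $q^*$ is finite near $0$ because $q$ has bounded level sets. Let $\widetilde W_{\rm lin}$ be its infimal cost over stabilizing constant gains. Any dual gain gives a lower bound on $W$ through (19). These bounds are as accurate as the upper bounds in (1).

**Corollary 5.1 (duality within linear feedbacks)** *Under the added assumptions, for every $\kappa>2n(4+\ln n)$ and every $\xi$,*

$$W(\xi/\kappa)\le\sup_\pi\{-\xi\cdot\pi-\widetilde W_{\rm lin}(\pi)\}\le W(\xi)\le W_{\rm lin}(\xi)\le W(\kappa\xi).$$

**Proof.** Theorem 4.2 gives the last two inequalities, and also $\widetilde W(\pi)\le\widetilde W_{\rm lin}(\pi)\le\widetilde W(\kappa\pi)$. The first two now follow from (19). $\square$

Switching among linear gains on a family of invariant ellipsoids is a known design for saturated systems; see Wredenhagen and Bélanger, Ref. [16]. Theorem 4.5 supplies gains for which such a scheme can be compared with the optimal cost.

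**Corollary 5.2 (piecewise linear feedback)** *Under the added assumptions, let $\kappa>4n^2$. For $j\in\mathbb Z$, let $F_j,E_j$ be given by Theorem 4.5 for $\alpha=2^j$ and $X=\{W\le2^j\}$. On $\bigcup_jE_j$ define $\Psi(0)=0$ and*

$$\Psi(x)=F_{j(x)}x,\qquad j(x)=\min\{j\mid x\in E_j\},\qquad x\ne0.$$

*If $W(\kappa\xi)<\infty$, there is a process from $\xi$ with $u=\Psi(x)$ and cost at most $4W(\kappa\xi)$.*

**Proof.** The function $W$ is convex, lower semicontinuous and positive away from $0$. Its level sets are therefore compact and shrink to $\{0\}$ as the level tends to $0$. Since $E_j\subset\{W\le2^j\}$, the index $j(x)$ is well defined, and each $D_j=\bigcup_{i<j}E_i$ is a closed neighborhood of $0$.

The case $\xi=0$ is trivial. Otherwise $\xi$ lies in one of the ellipsoids; let $j=j(\xi)$. Under the gain $F_j$, the state stays in $E_j$ and first reaches $D_j$ after a positive finite time, at a nonzero point. Until then $u=\Psi(x)$, and the cost incurred is at most $2^j$. Repeat this from the point reached, whose index is smaller. The state tends to $0$, and the total cost is at most $2^{j+1}$.

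If the switching times have a finite limit, continue with $x=0$ and $u=0$. The control is integrable up to that limit, by the growth of $r$ and the finiteness of the cost. In either case we obtain a process. Finally, $\xi\notin E_{j-1}$ implies $W(\kappa\xi)>2^{j-1}$, which gives the stated bound. $\square$

## References

[1] M. Abate, C. Klett, S. Coogan, and E. Feron. Performance analysis and non-quadratic Lyapunov functions for linear time-varying systems. arXiv:2009.00727, 2020.

[2] B.D.O. Anderson and J.B. Moore. *Optimal Control – Linear Quadratic Methods.* Prentice-Hall, 1990.

[3] L. Baratchart and M. Olivi. Index of critical points in $l^2$-approximation. *Systems Control Lett.*, 10:167–174, 1988.

[4] D. Bertsimas and V. Goyal. On the power and limitations of affine policies in two-stage adaptive optimization. *Math. Program.*, 134:491–531, 2012.

[5] S. Boyd and J. Doyle. Comparison of peak and RMS gains for discrete-time systems. *Systems Control Lett.*, 9:1–6, 1987.

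[6] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan. *Linear Matrix Inequalities in System and Control Theory.* SIAM, 1994.

[7] I.J. Diaz-Bobillo and M.A. Dahleh. State feedback $\ell_1$-optimal controllers can be dynamic. *Systems Control Lett.*, 19:87–93, 1992.

[8] K. Glover, R.F. Curtain, and J.R. Partington. Realisation and approximation of linear infinite-dimensional systems with error bounds. *SIAM J. Control Optim.*, 26(4):863–898, 1988.

[9] R. Goebel. Duality and uniqueness of convex solutions to stationary Hamilton-Jacobi equations. *Trans. Amer. Math. Soc.*, 357:2187–2203, 2005.

[10] B. Hassibi, J. Hajar, and R. Ghane. Beyond quadratic costs in LQR: Bregman divergence control. arXiv:2505.00317, 2025.

[11] T. Hu and Z. Lin. *Control Systems with Actuator Saturation: Analysis and Design.* Birkhäuser, 2001.

[12] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 12:363–366, 1960.

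[13] M.V. Kothare, V. Balakrishnan, and M. Morari. Robust constrained model predictive control using linear matrix inequalities. *Automatica*, 32(10):1361–1379, 1996.

[14] L. Meier and D.G. Luenberger. Approximation of linear constant systems. *IEEE Trans. Automat. Contr.*, 12(5):585–588, 1967.

[15] R.T. Rockafellar and R. Goebel. Linear-convex control and duality. Manuscript dated April 2, 2007.

[16] G.F. Wredenhagen and P.R. Bélanger. Piecewise-linear LQ control for systems with input constraints. *Automatica*, 30(3):403–416, 1994.
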